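\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\begin{document}

\title{A Recursive Form of the Quadtree Prior and a Short Proof of the Bayes Coding Algorithm for It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes code for an image with an unknown block segmentation averages over all segmentations and all block parameters. For quadtree segmentations, Nakahara and Matsushima showed that a recursion along one path of the tree gives this average exactly. Their proof, like the proofs based on context tree weighting, eliminates the parameters, factorizes a sum over trees, and then matches the result with the sequential algorithm. In this paper, we replace these stages by one calculation. The joint prior of the tree and its parameters is a mixture of two terms: either a block is undivided, or its quadrants are independent models of the same kind. Multiplication by the likelihood of one pixel preserves this form. The total mass of the product is the coding probability of the algorithm, and the normalized coefficients are its updated weights. The proof covers arbitrary splitting probabilities and arbitrary models within the blocks, and it also gives the joint posterior.
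\end{abstract}

\section{Introduction}

\subsection{Bayes codes for tree models}

\IEEEPARstart{W}{hen} a source is known only to belong to a class, and a prior on the class is given, the posterior predictive distribution is the coding probability with the least average ideal code length \cite{Bayes}. For a class indexed by trees, its defining sum has far too many terms to evaluate directly. For context trees, this obstacle was removed by context tree weighting \cite{CTW} and by the Bayes coding algorithm of Matsushima and Hirasawa \cite{MH}.

Nakahara and Matsushima \cite{NM} carried this approach over to images. In their model, a random quadtree divides the image into blocks, each with its own random parameter. Their algorithm keeps one weight per block and, for each pixel, visits only the blocks containing it. Their main theorem \cite[Theorem 1]{NM} states that its output is the Bayes optimal coding probability.

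\subsection{Proofs based on a sum over trees}

The proof in \cite{NM} rests on three preliminary results: the prediction under a fixed tree depends on only one leaf, a sum over trees factorizes, and the probability that a block is a leaf has a product formula. A simultaneous induction then treats the posterior and the coding probability.

The factorization was later isolated for general full rooted trees \cite[Lemma 1]{full}. It leads to a batch formula for the posterior, which reduces to the sequential one for a single observation \cite{full,batch}. Sums of the same kind underlie exact inference for Bayesian context trees \cite{BCT}, the description of their posterior as a branching process \cite{PK}, and a recent extension to general node weights \cite{PF}. In these studies, the posterior of the tree is obtained after the parameters have been integrated out.

\subsection{Conditioning of mixtures and products}

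The ideas we use come from other work. Hutter \cite{Hutter} and Wong and Ma \cite{WM} define priors on trees recursively, by stopping or splitting. A mixture of conjugate priors remains such a mixture after an observation (see, e.g., \cite{DH}). Nested mixtures and products have the same closure property. Trapp et al.\ \cite{Trapp} use it for sum-product networks with Gaussian processes at the leaves, and Saad et al.\ \cite[Theorem 4.1]{SPPL} prove it for conditioning sum-product expressions on events. The argument of \cite{Trapp}, which moves the likelihood through the sums and products and then renormalizes the network, is the closest to ours. Finally, Dimitrakakis \cite{Dim} derives weight updates on a path from Bayes' rule in a related context model.

\subsection{The contribution of this paper}

The theorem and the closure principle above are both known. Our contribution is a proof in which the algorithm of \cite{NM} is read directly from one instance of that principle. We prove this instance in full. The proof has two parts.
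\begin{enumerate}
\item We write the prior of the tree \emph{together with its parameters} as a recursive two-term mixture.
\item We multiply the mixture by the likelihood of one pixel. This is the three-line calculation (\ref{calc}).
\end{enumerate}
No sum over trees is evaluated, and no lemma of \cite{NM} is used.

Sections \ref{sec_model} and \ref{sec_code} recall the model and its Bayes code. Section \ref{sec_alg} states the algorithm and the theorem. Section \ref{sec_comp} compares the proofs, Section \ref{sec_future} mentions future works, and Section \ref{sec_conc} concludes. The complete proof is in Appendix \ref{validity}.

\section{The stochastic model}\label{sec_model}

The model is that of \cite{NM}. Consider an image of $2^{d_\mathrm{max}} \times 2^{d_\mathrm{max}}$ pixels with values in a finite set $\mathcal{V}$. Number the pixels $t = 0, 1, \dots$ in raster order, and write $v^t = (v_0, \dots, v_t)$ for their values. The sequence $v^{-1}$ is empty.

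\begin{defi}
The whole image is a block, denoted by $s_\lambda$. If a block $s$ has $|s| > 1$ pixels, its four quadrants are also blocks, and they form its set of children $\mathrm{Ch}(s)$. The set of all blocks is $\mathcal{S}$.
\end{defi}

\begin{defi}
A model $m$ is a tree of blocks with root $s_\lambda$ in which each node has all four of its children or none. Its sets of inner nodes and leaves are $\mathcal{I}^m$ and $\mathcal{L}^m$, and the set of models is $\mathcal{M}$. Each block $s$ has a measurable parameter space $\Theta_s$. A parameter of $m$ is a tuple $\bm\theta^m = (\theta_s)_{s \in \mathcal{L}^m}$ with $\theta_s \in \Theta_s$.
\end{defi}

The leaves of a model partition the image, and each leaf governs its own pixels.

\begin{assum}\label{as_pixel}
If $s$ is the leaf of $m$ containing pixel $t$, then
\begin{align}
p(v_t | v^{t-1}, \bm\theta^m, m) = p(v_t | v^{t-1}, \theta_s).
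\end{align}
\end{assum}

The right side may be any conditional distribution measurable in $\theta_s$. It may depend on $s$, on $t$, and on all past pixels, including those outside $s$.

\section{The Bayes code for the model}\label{sec_code}

Suppose that the pair $(m, \bm\theta^m)$ is drawn from a prior.

\begin{prop}[\cite{Bayes}]
The expectation of $-\log q(v_t | v^{t-1})$ over the prior and the pixels is minimized, among conditional distributions $q$, by
\begin{align}
q^*(v_t | v^{t-1}) \coloneqq \sum_{m \in \mathcal{M}} p(m | v^{t-1}) \int p(v_t | v^{t-1}, \bm\theta^m, m) \, p(\mathrm{d}\bm\theta^m | v^{t-1}, m). \label{BC}
\end{align}
\end{prop}

We need (\ref{BC}) only as the definition of the Bayes optimal coding probability. It says that $q^*$ is the integral of the likelihood of $v_t$ against the joint posterior of $(m, \bm\theta^m)$. It is defined whenever $p(v^{t-1}) > 0$.

\section{The algorithm to calculate the coding probability}\label{sec_alg}

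The algorithm applies to the following priors.

\begin{assum}\label{as_tree}
There are numbers $g_s \in [0,1]$ for $s \in \mathcal{S}$, with $g_s = 0$ when $|s| = 1$, such that
\begin{align}
p(m) = \prod_{s \in \mathcal{I}^m} g_s \prod_{s \in \mathcal{L}^m} (1 - g_s).
\end{align}
\end{assum}

\begin{assum}\label{as_param}
Given $m$, the parameters $\theta_s$, $s \in \mathcal{L}^m$, are independent, and $\theta_s$ has a distribution $p_s$ that does not depend on $m$.
\end{assum}

At each block $s$, the algorithm stores a distribution $p_{s|t}$ on $\Theta_s$ and a weight $g_{s|t}$. Their initial values are $p_{s|-1} \coloneqq p_s$ and $g_{s|-1} \coloneqq g_s$.

\begin{defi}
Let $\mathcal{S}_t$ be the path of blocks containing pixel $t$. Each $s \in \mathcal{S}_t$ makes the ordinary Bayesian prediction and update for its own parameter:
\begin{align}
\tilde q(v_t | v^{t-1}, s) &\coloneqq \int p(v_t | v^{t-1}, \theta_s) \, p_{s|t-1}(\mathrm{d}\theta_s), \label{local_pred}\\
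p_{s|t}(\mathrm{d}\theta_s) &\coloneqq \frac{p(v_t | v^{t-1}, \theta_s) \, p_{s|t-1}(\mathrm{d}\theta_s)}{\tilde q(v_t | v^{t-1}, s)}. \label{local_update}
\end{align}
\end{defi}

\begin{defi}
For $s \in \mathcal{S}_t$ with $|s| = 1$, put $q(v_t | v^{t-1}, s) \coloneqq \tilde q(v_t | v^{t-1}, s)$. For $s \in \mathcal{S}_t$ with $|s| > 1$, let $c$ be its child in $\mathcal{S}_t$, and put
\begin{align}
q(v_t | v^{t-1}, s) &\coloneqq (1 - g_{s|t-1}) \, \tilde q(v_t | v^{t-1}, s) + g_{s|t-1} \, q(v_t | v^{t-1}, c), \label{recursion}\\
g_{s|t} &\coloneqq \frac{g_{s|t-1} \, q(v_t | v^{t-1}, c)}{q(v_t | v^{t-1}, s)}. \label{update}
\end{align}
\end{defi}

All other stored quantities keep their values from time $t-1$. We also keep the old value if the denominator in (\ref{local_update}) or (\ref{update}) is zero. Thus $p_{s|t}$ is always a probability distribution, and $0 \le g_{s|t} \le 1$.

\begin{theo}[{\cite[Theorem 1]{NM}}]\label{main}
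Under Assumptions \ref{as_pixel}--\ref{as_param}, if $p(v^{t-1}) > 0$, then for every $v_t \in \mathcal{V}$,
\begin{align}
q^*(v_t | v^{t-1}) = q(v_t | v^{t-1}, s_\lambda).
\end{align}
\end{theo}

Hence (\ref{BC}) is obtained by visiting $d_\mathrm{max} + 1$ blocks per pixel. Appendix \ref{validity} proves the theorem and the next two corollaries.

\begin{cor}\label{cor_post}
If $p(v^t) > 0$, the joint posterior is
\begin{align}
p(m, \mathrm{d}\bm\theta^m | v^t) = \prod_{s \in \mathcal{I}^m} g_{s|t} \prod_{s \in \mathcal{L}^m} (1 - g_{s|t}) \, p_{s|t}(\mathrm{d}\theta_s).
\end{align}
\end{cor}

\begin{cor}\label{cor_local}
If $p(v^{t-1} | m) > 0$ and $s$ is the leaf of $m$ containing pixel $t$, then
\begin{align}
p(v_t | v^{t-1}, m) = \tilde q(v_t | v^{t-1}, s). \label{local_eq}
\end{align}
\end{cor}

Corollary \ref{cor_post} contains the product formula for $p(m | v^t)$ that \cite{NM} uses to find the most probable segmentation. Corollary \ref{cor_local} gives Lemma 1 of \cite{NM}, where $\tilde q$ is introduced as the left side of (\ref{local_eq}). It therefore also confirms that the algorithm above is the same as theirs.

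\section{Comparison with the previous proofs}\label{sec_comp}

\subsection{The original proof}

In \cite{NM}, the coding probability and the posterior require separate calculations. For the first, the trees are grouped by the leaf containing pixel $t$, and the mass of each group is computed (Lemmas 1 and 2, Corollary 2, and Steps 2 and 4 there). For the second, the update is substituted into the probability of a tree, and a product is telescoped in two cases (Step 3). Here both follow from the single identity (\ref{key}), by taking its total mass and by normalizing it.

\subsection{The proof by context tree weighting}

A shorter proof than the original can be adapted from \cite{CTW}. Let $E_t(s)$ be the marginal likelihood of the pixels of $s$ up to time $t$, and define $W_t(s) = (1-g_s) E_t(s) + g_s \prod_{c \in \mathrm{Ch}(s)} W_t(c)$. First, one shows that $p(v^t | m) = \prod_{s \in \mathcal{L}^m} E_t(s)$. Second, one factorizes the sum over trees to obtain $W_t(s_\lambda) = p(v^t)$. Third, since the algorithm does not store $W_t$, one verifies
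\begin{align}
q(v_t | v^{t-1}, s) = \frac{W_t(s)}{W_{t-1}(s)}, \qquad g_{s|t} = \frac{g_s \prod_{c \in \mathrm{Ch}(s)} W_t(c)}{W_t(s)}
\end{align}
by induction in time and along the path. The route through \cite{full,batch} has the same first two stages. It then distributes the normalizing constant among the nodes and specializes to one observation.

Our proof has the same two inductions as the third stage alone. It needs no auxiliary likelihoods $E_t$ and $W_t$, because it works with the quantities that the algorithm stores. All that remains of the combinatorics of trees is (\ref{unfold}), which reads off the factors of one fixed tree.

\subsection{The argument by stopping probabilities}

In \cite{Dim}, the weights are stopping probabilities of a walk from the deepest context toward the root, so the prior differs from Assumption \ref{as_tree}. The analogous argument here would interpret $g_{s|t}$ as the posterior probability that $s$ is divided, given that it is a node of $m$. Then (\ref{recursion}) and (\ref{update}) become the law of total probability and Bayes' rule. A complete proof must add two facts: $\tilde q$ is the correct prediction given that $s$ is a leaf, and a pixel outside $s$ does not change the conditional probability of dividing $s$. Keeping the joint distribution makes separate proofs of these facts unnecessary.

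\section{Future works}\label{sec_future}

The proof does not use the shape of the blocks, the number of children, or the scan order. It applies unchanged to any finite tree of nested partitions, and so to rectangular images. It does use the finite depth and the independence of the parameters. Trees of unbounded depth would require a limiting argument. Parameters shared between blocks would break the product form in (\ref{mu}), and it would be useful to know which kinds of sharing still allow an exact update along one path.

\section{Conclusion}\label{sec_conc}

We gave a short proof that the quadtree algorithm of Nakahara and Matsushima calculates the Bayes optimal coding probability. The state of the algorithm describes a recursive mixture, and one step of the algorithm is Bayes' rule applied to that mixture.

\appendices

\section{Validity of the algorithm}\label{validity}

\subsection{The recursive form of the prior}

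A \emph{configuration} of a block $s$ is either a parameter $\theta_s$, if $s$ is undivided, or a configuration of each of its four children. We define the space of configurations, and a measure on it, from the single pixels upward:
\begin{align}
\Omega_s \coloneqq \Theta_s \sqcup \prod_{c \in \mathrm{Ch}(s)} \Omega_c, \qquad
\mu_{s|t} \coloneqq (1 - g_{s|t}) \, p_{s|t} + g_{s|t} \bigotimes_{c \in \mathrm{Ch}(s)} \mu_{c|t}. \label{mu}
\end{align}
The two terms of $\mu_{s|t}$ live on the two parts of the disjoint union. For $|s| = 1$, we set $\Omega_s \coloneqq \Theta_s$ and $\mu_{s|t} \coloneqq p_{s|t}$, in agreement with $g_{s|t} = 0$. Mixtures and products of probability measures are probability measures, so every $\mu_{s|t}$ has total mass one.

A configuration of $s_\lambda$ is exactly a pair $(m, \bm\theta^m)$. The tree $m$ selects the second term of (\ref{mu}) at each inner node and the first term at each leaf. Hence
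\begin{align}
\mu_{s_\lambda|t}(m, \mathrm{d}\bm\theta^m) = \prod_{s \in \mathcal{I}^m} g_{s|t} \prod_{s \in \mathcal{L}^m} (1 - g_{s|t}) \, p_{s|t}(\mathrm{d}\theta_s). \label{unfold}
\end{align}
In particular, $\mu_{s_\lambda|-1}$ is the prior of Assumptions \ref{as_tree} and \ref{as_param}.

\subsection{Proof of Theorem \ref{main}}

Fix $v^t$, and abbreviate $q(v_t | v^{t-1}, s)$ and $\tilde q(v_t | v^{t-1}, s)$ to $q(s)$ and $\tilde q(s)$. For a configuration of a block $s \in \mathcal{S}_t$, let $f \coloneqq p(v_t | v^{t-1}, \theta_r)$, where $r$ is its undivided block containing pixel $t$. By Assumption \ref{as_pixel}, $f$ on $\Omega_{s_\lambda}$ is the likelihood of $v_t$. Writing $f\mu$ for the measure with density $f$ with respect to $\mu$, we claim that
\begin{align}
f \mu_{s|t-1} = q(s) \, \mu_{s|t} \qquad (s \in \mathcal{S}_t). \label{key}
\end{align}

We move up the path. On $\Theta_s$, (\ref{local_update}) says that $f p_{s|t-1} = \tilde q(s) \, p_{s|t}$; if $\tilde q(s) = 0$, both sides are zero. For $|s| = 1$, this is (\ref{key}).

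Now let $|s| > 1$, and assume (\ref{key}) for the child $c \in \mathcal{S}_t$. Let $\nu$ be the product of the measures of the other three children. It is the same at times $t-1$ and $t$, since no block inside those children is updated. When $s$ is divided, $f$ depends only on the configuration of $c$. Therefore,
\begin{align}
f \mu_{s|t-1}
&= (1 - g_{s|t-1}) \, f p_{s|t-1} + g_{s|t-1} \, (f \mu_{c|t-1}) \otimes \nu \nonumber\\
&= (1 - g_{s|t-1}) \, \tilde q(s) \; p_{s|t} + g_{s|t-1} \, q(c) \; \mu_{c|t} \otimes \nu \nonumber\\
&= q(s) \left[ (1 - g_{s|t}) \, p_{s|t} + g_{s|t} \, \mu_{c|t} \otimes \nu \right] = q(s) \, \mu_{s|t}. \label{calc}
\end{align}
The third line holds because the two nonnegative coefficients in the second line add up to $q(s)$ by (\ref{recursion}), and the latter of them is $q(s) g_{s|t}$ by (\ref{update}). If $q(s) = 0$, both coefficients are zero. This proves (\ref{key}).

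Suppose that $\mu_{s_\lambda|t-1}$ is the posterior given $v^{t-1}$, as it is for $t = 0$. Taking total masses in (\ref{key}) at the root gives
\begin{align}
q^*(v_t | v^{t-1}) = \int f \, \mathrm{d}\mu_{s_\lambda|t-1} = q(s_\lambda).
\end{align}
If $p(v^t) > 0$, this number is positive, and Bayes' rule shows that the posterior given $v^t$ is $f \mu_{s_\lambda|t-1} / q(s_\lambda) = \mu_{s_\lambda|t}$. The theorem follows by induction on $t$. \hfill $\Box$

\subsection{Proof of Corollaries \ref{cor_post} and \ref{cor_local}}

We have just shown that $\mu_{s_\lambda|t}$ is the posterior, so Corollary \ref{cor_post} is (\ref{unfold}).

Neither side of (\ref{local_eq}) involves the weights. We may therefore choose the initial weights to be $1$ on $\mathcal{I}^m$ and $0$ elsewhere. Then $p(m) = 1$, so $q^*(v_t | v^{t-1}) = p(v_t | v^{t-1}, m)$. The update (\ref{update}) preserves the values $0$ and $1$, so (\ref{recursion}) gives $q(s_\lambda) = \tilde q(s)$. Theorem \ref{main} now gives Corollary \ref{cor_local}. \hfill $\Box$

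\end{document}
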